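# Sharp limits on subgradient methods under interpolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For convex interpolation problems, a growth bound on the subgradients can take the place of smoothness. This paper determines whether it can do so under the Polyak–Łojasiewicz (PL) inequality, the usual substitute for convexity in over-parameterized learning. Let $\kappa\ge1$ be the ratio of the growth and PL constants. As $\kappa\to1$, the number of queries needed to halve the loss in dimension $d$ is

$$\exp\big(d\,e^{-\Theta(1/\sqrt{\kappa-1})}\big),$$

up to a factor polynomial in $d$. There is a threshold at $\kappa=1+\Theta(1/\log^2 d)$. Below it, a perturbed subgradient method converges linearly at a dimension-free rate. Above it, every randomized algorithm needs $\exp(d^{\Omega(1)})$ queries. When the gradient is $H$-Lipschitz, we also prove that a polynomial dependence on $H$ is unavoidable for every $\kappa>1$, already in dimension $\mathcal O_\kappa(\log^2H)$. In high dimension, the exponent of $H$ tends to that of gradient descent as $\kappa$ grows.

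## 1 INTRODUCTION

Nonsmooth models are often trained as quickly as smooth ones. Fang, Fan & Friedlander (2021) explained this for convex problems. A smooth convex loss applied to a Lipschitz model satisfies the growth condition $\|\partial f\|^2\le2L^2f$, and under interpolation this condition gives stochastic subgradient descent (SSGD) the rates of smooth SGD. They asked whether the linear rate survives under assumptions weaker than convexity.

For over-parameterized models the natural assumption is the PL inequality. It follows from a lower bound on the tangent kernel, just as the growth condition follows from an upper bound. Gradient flow then converges linearly, whatever the smoothness constant. The question is whether any discrete algorithm can do the same.

| objective $f$ | upper bound | lower bound |
|---|---|---|
| strongly convex (Fang et al., 2021) | $\mathcal O(\kappa)$ | |
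| PL, $\kappa\le1+c/\log^2d$ | $\mathcal O(1)$ | |
| PL, $1<\kappa\le2$ | $Cd^{5/2}\exp(Cd\,e^{-c/\sqrt{\kappa-1}})$ | $\frac16\exp(d\,e^{-C/\sqrt{\kappa-1}})$ |
| PL, $H$-smooth, $1<\kappa\le2$ | $\mathcal O(H)$ (Polyak, 1963) | $H^{\Omega(\sqrt{\kappa-1})}$ |
| PL, $H$-smooth, $\kappa\ge C$ | $\mathcal O(H)$ (Polyak, 1963) | $\kappa^{-2}H^{1-C/\log\kappa}$ |

Table 1: Queries needed to halve the loss under the growth condition.

We settle this question with the following results, which Table 1 collects.

- Upper and lower bounds that locate the boundary between harmless and intractable nonsmoothness at $\kappa=1+\Theta(1/\log^2d)$. In particular, a tangent kernel that is everywhere within one percent of the identity does not make a problem tractable.

- Proof that the hardness persists at finite smoothness. The cost is polynomial in $H$, and hence exponential in the number of bits that describe the finest feature of the objective. If $\kappa\to\infty$ and $\kappa=H^{o(1)}$, gradient descent is optimal in high dimension up to a factor $H^{o(1)}$.

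## 2 RELATED WORK

### 2.1 LOWER BOUNDS FOR NONCONVEX OPTIMIZATION

The closest work is that of Kornowski & Shamir (2022), who proved that getting near a stationary point of a Lipschitz function takes exponentially many queries. Their function has large subgradients outside a hidden flat region. Shifted and squared, it gives an exponential bound for our problem when $\kappa$ is a sufficiently large constant. It relies on a conical false minimum, which Proposition 4.1 excludes when $\kappa$ is near one. It also hides a point that bisection can locate, so a smoothed version costs only about $\log H$ queries.

Yue, Fang & Lin (2023) proved that gradient descent is optimal for smooth PL functions, and Masiha, Kiyavash & Thiran (2026) studied other Łojasiewicz exponents. These results do not bound the growth constant separately from $H$. The weaker goal of Goldstein stationarity has dimension-free randomized complexity (Zhang et al., 2020). Its deterministic complexity is exponential for Lipschitz functions (Kornowski, 2026), but only logarithmic in $H$ for smooth ones (Jordan et al., 2023).

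Our proofs use hidden chains of variables (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016; Carmon et al., 2020). They also borrow two geometric ideas: slowly turning spirals (John, 1961) and rotations nested at decreasing scales (Ives & Preiss, 2000). A logarithmic dependence on dimension appears in the approximation of near-isometries by isometries (Matoušková, 2002; Kalton, 2003).

### 2.2 INTERPOLATION WITHOUT CONVEXITY

For smooth objectives, the PL inequality gives linear convergence of gradient descent (Polyak, 1963; Karimi et al., 2016) and, under interpolation, of SGD (Bassily et al., 2018). Liu, Zhu & Belkin (2022) based a theory of over-parameterization on this inequality and the tangent kernel. Analyses of nonsmooth models typically add a bound on the variation of the Jacobian (Du et al., 2019; Allen-Zhu et al., 2019; Oymak & Soltanolkotabi, 2019). Our results show that bounds on the spectrum of the kernel cannot replace such assumptions.

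## 3 PROBLEM SETTING

We minimize a locally Lipschitz function $f:\mathbb R^d\to[0,\infty)$ whose Clarke (1990) generalized gradient satisfies

$$2\mu f(w)\le\|g\|^2\le2L^2f(w)\qquad\forall w\in\mathbb R^d,\ \forall g\in\partial f(w).\tag{3.1}$$

The left side is the PL inequality, and the right side is the growth condition. The main example is $f=\frac1{2n}\sum_{i=1}^nh_i^2$. It satisfies (3.1) if the tangent kernel $JJ^\top/n$ has spectrum in $[\mu,L^2]$ for every generalized Jacobian $J$ of $(h_1,\dots,h_n)$.

We scale $f$ so that $\mu=1$, and write

$$\kappa=L^2/\mu,\qquad a=\sqrt{\kappa-1},\qquad\rho=\sqrt{2f}.$$

Then $\rho$ is $\sqrt\kappa$-Lipschitz, and its generalized gradients have norm at least one wherever $\rho>0$.

Let $T(d,\kappa)$ be the least number of queries within which some randomized algorithm, for every such $f$, queries a point with $f(w)\le f(0)/2$ with probability at least $1/2$. Define $T(d,\kappa,H)$ in the same way for the functions that also have an $H$-Lipschitz gradient.

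Our upper bounds use values, and gradients where they exist. Our lower bounds use $C^\infty$ functions and allow the oracle to return the germ of $f$ at the query, which includes all derivatives. The letters $c,C$ and the constants in $\mathcal O(\cdot)$ are absolute.

---

**Algorithm 1** Perturbed subgradient descent.

1: **Initialize:** $w^{(1)}\in\mathbb R^d$
2: **for** $k=1,2,\dots$ **do**
3: &emsp; draw $Z\sim N(0,I)$ and set $y=w^{(k)}+10^{-5}\sqrt{2f(w^{(k)})/d}\;Z$
4: &emsp; if $f(y)=0$, move to $y$ and stay there
5: &emsp; otherwise set $w^{(k+1)}=w^{(k)}-\frac1{24}\sqrt{f(w^{(k)})/f(y)}\;\nabla f(y)$
6: **end for**

---

The gradient in line 5 exists almost surely, by Rademacher's theorem.

## 4 MAIN RESULTS

### 4.1 DIRECTIONS OF STEEPEST CHANGE

The function $\rho$ has a direction of steepest change at every scale. This direction turns by only $\mathcal O(a)$ when the scale is halved.

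**Proposition 4.1** (Semi-smoothness). *Let $\kappa\le2$ and $0<r\le\rho(x)/2$. There are unit vectors $\xi^\pm=\xi^\pm(x,r)$ such that*

$$\rho(x+r\xi^+)\ge\rho(x)+r,\qquad\rho(x-r\xi^-)\le\rho(x)-r.\tag{4.1}$$

*For all $v\in\mathbb R^d$ and $s\in[r/2,r]$, they satisfy*

$$\sqrt\kappa\langle\xi^+,v\rangle-a^2r-\frac{\|v\|^2}r\le\rho(x+v)-\rho(x)\le\sqrt\kappa\langle\xi^-,v\rangle+a^2r+\frac{\|v\|^2}r,\tag{4.2}$$

$$\|\xi^+(x,r)-\xi^+(x,s)\|\le5a.\tag{4.3}$$

*Proof.* The function $\rho$ is positive on the closed ball of radius $r$ about $x$. For $0<\lambda<1$, minimize $\pm\rho(y)+\lambda\|y-x\|$ over this ball. At an interior minimizer, $\partial\rho$ would contain a vector of norm at most $\lambda$. So the minimizer lies on the sphere, and letting $\lambda\to1$ gives (4.1).

For the upper bound in (4.2), use $\rho(x+v)\le\rho(x)-r+\sqrt\kappa\|r\xi^-+v\|$ and

$$\|r\xi^-+v\|\le r+\langle\xi^-,v\rangle+\|v\|^2/(2r).$$

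The lower bound is symmetric. Finally, Lipschitz continuity between $x+r\xi^+(x,r)$ and $x-s\xi^-(x,s)$ gives

$$(r+s)^2\le\kappa\big((r+s)^2-rs\|\xi^+(x,r)-\xi^-(x,s)\|^2\big).$$

Hence $\|\xi^+(x,r)-\xi^-(x,s)\|\le\sqrt{4.5}\,a$. The same bound holds with $s$ in place of $r$, and (4.3) follows. $\square$

A single direction therefore works over $\Omega(1/a)$ dyadic scales.

**Proposition 4.2** (A common direction). *Let $a\le1/100$, $R=\rho(x)/4>0$, and $u=\xi^-(x,R)$. If $\|y-x\|\le R/1000$ and $2^{-1/(20a)}R\le4t\le R$, then*

$$\rho(y+tu)-\rho(y)\ge t/2.$$

*Proof.* Let $\xi=\xi^+(y,R)$. Comparing $\rho$ at $y+R\xi$ and $x-Ru$ gives

$$\|u+\xi\|\ge2/\sqrt\kappa-2\|y-x\|/R\ge2-0.0021.$$

Thus $\|u-\xi\|\le0.1$. Apply (4.3) at most $1/(20a)+1$ times to obtain $\|u-\xi^+(y,4t)\|\le0.4$. The inner product of these two vectors is then at least $0.92$. By (4.2) with $r=4t$, the increment is at least $(0.92-4a^2-0.25)t$. $\square$

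### 4.2 CONVERGENCE RATES

A Gaussian perturbation of length $r$ moves by about $r/\sqrt d$ in any fixed direction. It detects the vector $u$ when Proposition 4.2 covers both scales, that is, when $a\log d$ is small.

**Theorem 4.3** (Linear convergence below the threshold). *If $\kappa\le1+c/\log^2(d+1)$, then Algorithm 1 satisfies*

$$\mathbb E\sqrt{f(w^{(k+1)})}\le(1-1/150)^k\sqrt{f(w^{(1)})}.$$

*Proof.* Fix an iterate $x$ with $\rho(x)>0$. Set $\sigma=10^{-5}\rho(x)/\sqrt d$ and $\rho_\sigma(\cdot)=\mathbb E\rho(\cdot+\sigma Z)$. For small $c$, Proposition 4.2 applies with $t=\sigma/4$. By Markov's inequality, $\sigma\|Z\|\le10^{-4}\rho(x)$ with probability at least $0.99$. Therefore

$$\rho_\sigma(x+tu)-\rho_\sigma(x)\ge(0.495-0.01\sqrt\kappa)\,t\ge0.48\,t.\tag{4.4}$$

The gradient of $\rho_\sigma$ is $\sqrt\kappa/\sigma$-Lipschitz (Duchi et al., 2012). So $g=\nabla\rho(x+\sigma Z)$ satisfies

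$$\mathbb E\langle u,g\rangle=\langle u,\nabla\rho_\sigma(x)\rangle\ge0.48-\sqrt\kappa/8\ge1/3.$$

Line 5 takes the step $v=-\rho(x)g/24$, and line 4 can only give a smaller value. By (4.2) with $r=\rho(x)/4$,

$$\frac{\mathbb E\rho(x+v)}{\rho(x)}\le1-\frac1{72}+\frac{a^2}4+\frac\kappa{144}\le1-\frac1{150}.\qquad\square$$

Above the threshold, the direction can still be detected from the tail of the Gaussian.

**Theorem 4.4** (General upper bound). *For $1<\kappa\le2$,*

$$T(d,\kappa)\le Cd^{5/2}\exp\big(Cd\,e^{-c/\sqrt{\kappa-1}}\big).$$

*Proof.* Rescale the variable and $\rho$ together so that $\rho(0)=1$. It suffices to reach $\rho\le0.7$. By (4.1), a $\frac1{20}$-net of the sphere of radius $\frac12$ contains such a point, so $21^d+1$ queries suffice. We may therefore assume that $a$ is below a small constant.

Set $\sigma=10^{-5}/\sqrt d$ and $t=\max\{\sigma,2^{-1/(20a)}\}\le10^{-5}$. If $0.7\le\rho(x)\le1.1$, the argument for (4.4) gives $\rho_\sigma(x-tu)\le\rho_\sigma(x)-0.48t$. Let $V$ be a $t/10$-net of the sphere of radius $t$, with $|V|\le21^d$. Some $v\in V$ decreases $\rho_\sigma$ by at least $0.37t$.

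For each $v\in V$, the random variable

$$\big(\rho(x+\sigma Z)-\rho(x)\big)\exp\big(\langle v,Z\rangle/\sigma-t^2/(2\sigma^2)\big)$$

has mean $\rho_\sigma(x+v)-\rho(x)$. Its second moment is at most $\kappa(4t^2+\sigma^2d)e^{t^2/\sigma^2}\le e^{t^2/\sigma^2}$. The same queries serve all $v$. A median of $\mathcal O(d)$ means, each of $\mathcal O(t^{-2}e^{t^2/\sigma^2})$ samples, estimates all these quantities within $t/10$, except with probability $t/100$.

Moving by the best estimated $v$ decreases $\rho_\sigma$ by at least $0.17t$. Since $|\rho_\sigma-\rho|\le2\cdot10^{-5}$, the iterates keep $\rho\le1.1$ and reach $\rho\le0.7$ within $2/t$ steps. The result follows from $1/t=\mathcal O(\sqrt d)$ and $t^2/\sigma^2\le1+10^{10}d\,2^{-1/(10a)}$. $\square$

### 4.3 LOWER BOUNDS

The upper bounds leave two questions.

- Is the exponential cost in Theorem 4.4 necessary?
- If $f$ is smooth with a very large constant $H$, can an algorithm pay only $\operatorname{polylog}H$?

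The next theorem answers the first.

**Theorem 4.5** (Lower bound without a smoothness constant). *For $1<\kappa\le2$ and $d\ge3$,*

$$T(d,\kappa)\ge\tfrac16\exp\big(d\,e^{-C/\sqrt{\kappa-1}}\big).$$

Together with Theorems 4.3 and 4.4, it gives the threshold.

**Corollary 4.6** (Threshold). *Let $d\ge3$ and $1<\kappa\le2$. If $\kappa\le1+c/\log^2d$, then $T(d,\kappa)=\mathcal O(1)$. If $\kappa\ge1+C/\log^2d$, then $T(d,\kappa)\ge\frac16\exp(d^{0.99})$. For fixed $\kappa$, $\log T(d,\kappa)$ has order $d$.*

The answer to the second question is no.

**Theorem 4.7** (Lower bounds with a smoothness constant).

1. *Let $1<\kappa\le2$ and let $K\ge1$ be an integer. If $d\ge e^{C/a}K^2$ and $H\ge e^{CK/a}$, then $T(d,\kappa,H)>2^K$.*
2. *If $C\le\kappa\le H$ and $d\ge H^C$, then $T(d,\kappa,H)\ge\kappa^{-2}H^{1-C/\log\kappa}$.*

Every point close to an approximate stationary point has small loss, by (3.1). These bounds therefore also apply to the goal considered by Kornowski & Shamir (2022), with tolerances that depend only on $\kappa$.

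All three lower bounds use functions that reveal one random *key* per query.

**Lemma 4.8** (Chains of keys). *Let $f$ be determined by independent keys $\omega_1,\dots,\omega_{N+1}$. Suppose that $\omega_j$ determines an open set $U_j$ with $\Pr(w\notin U_j)\le p$ for every fixed $w$. Suppose that for each $j\le N$, the keys $\omega_1,\dots,\omega_j$ determine a function $f_j$ such that*

$$f=f_j>f(0)/2\quad\text{on }U_j\cap\dots\cap U_{N+1}.$$

*If $N(N+1)p<1/2$, then every algorithm with $N$ queries fails with probability greater than $1/2$ on some realization of $f$.*

*Proof.* Simulate the algorithm, answering its $j$th query $w_j$ with the germ of $f_j$. Then $w_j$ is independent of $\omega_j,\dots,\omega_{N+1}$. With probability greater than $1/2$, we have $w_j\in U_j\cap\dots\cap U_{N+1}$ for all $j\le N$. On this event the simulation agrees with the true run, and the algorithm fails. Now average over the keys. $\square$

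Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\zeta'\le2$. Let $\eta(x)=\zeta(2-|x|)$. In the rest of this section and in Appendices A and B, $a$ is a free parameter below a small absolute constant. The resulting functions have $\kappa=1+\mathcal O(a^2)$, so at the end we take $a=c\sqrt{\kappa-1}$.

The following lemma shows that the turning rate in (4.3) is attained up to a constant. A circular spiral would distort the gradient norm by order $a$. Thin ellipses reduce this to order $a^2$.

**Lemma 4.9** (Spiral). *There are $M=e^{\mathcal O(1/a)}$ and a smooth function $\Lambda(p,q,\tau)$ on $\mathbb R^2\times[0,1]$ such that:*

- *$\Lambda_p^2+\Lambda_q^2=1+\mathcal O(a^2)$;*
- *$\Lambda=q$ if $\tau=0$ or $p^2+q^2\ge1$;*
- *$\Lambda=p$ if $\tau=1$ and $|p|,|q|\le1/M$;*
- *the derivatives of $\Lambda$ of orders one to three are bounded by $M$.*

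*Proof.* For $(x,y)\in\mathbb R^2$, set

$$\nu=\sqrt{a^2x^2+y^2},\qquad\alpha=\frac\pi2\Big[1-\tau\,\zeta\Big(\frac a4\log\frac a\nu\Big)\Big].$$

Let $\Theta$ rotate $(x,y)$ about the origin by the angle $\alpha$. Since $|d\alpha/d\log\nu|\le a$ and $|xy|\le\nu^2/(2a)$,

$$|x\alpha_y|\le\tfrac12,\qquad|y\alpha_x|\le\tfrac12a^2,\qquad|y\alpha_y|\le a.$$

The Jacobian of $\Theta$ is a rotation times

$$\begin{pmatrix}1-y\alpha_x&-y\alpha_y\\x\alpha_x&1+x\alpha_y\end{pmatrix},$$

with determinant $\Delta=1+x\alpha_y-y\alpha_x\ge0.4$. The map $\Theta$ preserves each circle about the origin, with degree one and angular derivative $\Delta$. It is therefore a diffeomorphism.

Let $\Lambda$ be the first coordinate of $\Theta^{-1}(p,q)$, so that $\Lambda=p\cos\alpha+q\sin\alpha$. Inverting the matrix gives

$$\Lambda_p^2+\Lambda_q^2=(1+y\alpha_x/\Delta)^2+(y\alpha_y/\Delta)^2=1+\mathcal O(a^2).$$

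We have $\alpha=\pi/2$ if $\tau=0$ or $p^2+q^2\ge1$. We have $\alpha=0$ if $\tau=1$ and $\|(p,q)\|\le ae^{-4/a}$. Finally, $\alpha$ varies with $(x,y)$ only where $ae^{-4/a}\le\nu\le a$, and $\Delta$ is bounded below. The inverse function theorem gives the derivative bounds. $\square$

Near the origin, the spiral replaces a variable $q$ by another variable $p$. We take for $p$ a random sum of sines. At any fixed point, it has nearly unit gradient and nearly zero value with high probability. We then hide $p$ in the same way at a finer scale, and repeat. The result is the following proposition, proved in Appendices A and B.

**Proposition 4.10** (A hidden linear function). *There is $\lambda=e^{-\mathcal O(1/a)}\le a^5$ with the following property. Let $m\ge1$, and consider either of two cases:*

- *(chain) $d=3m$ and any $N\ge1$;*
- *(tree) $d=(2K+2)m$ and a certain $N\in[2^K,2^{2K+1}]$.*

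*Let $z$ be the first $m$ coordinates of $w$, let $\theta\in\mathbb R^m$ be a uniform unit vector, and put $t=\langle\theta,z\rangle$. There is a smooth function $\phi$, determined by $\theta$ and independent keys $\omega_1,\dots,\omega_N$, that depends on $z$ only through $t$ and satisfies:*

1. *$\|\nabla\phi\|^2=1+\mathcal O(a^2)$ everywhere.*
2. *$\phi=t$ if $|t|\ge\lambda$, and $|\phi|\le3\lambda$ otherwise.*
3. *The key $\omega_j$ determines an open set $U_j$ with $\Pr(w\notin U_j)\le4e^{-m\lambda^7}$ for all $w$. On $U_j\cap\dots\cap U_N\cap\{|t|<\lambda^3\}$, $\phi$ equals a function $\phi_j$ determined by $\omega_1,\dots,\omega_j$.*
4. *In the tree case, $\|\nabla^2\phi\|\le m^{\mathcal O(1)}e^{\mathcal O(K/a)}$.*

*Proof of Theorem 4.5 and Theorem 4.7(1).* Define

$$f(w)=\tfrac12(1+\|z\|^2)+\eta(a^2\|z\|)\,\phi(w).$$

Suppose first that $\|z\|\le a^{-2}$. If $|t|\ge\lambda$, then $f=\frac12\|z+\theta\|^2$. If $|t|<\lambda$, then $2f\ge1/2$ and

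$$\|\nabla f\|^2-2f=2t\,\partial_t\phi-2\phi+\|\nabla\phi\|^2-1=\mathcal O(a^2).$$

If instead $\|z\|\ge a^{-2}$, then $\|\nabla f\|$ and $\sqrt{2f}$ both equal $\|z\|+\mathcal O(1)$. So $f\ge0$ and $\|\nabla f\|^2=(1+\mathcal O(a^2))\,2f$ everywhere. A constant multiple of $f$ satisfies (3.1) with $\mu=1$ and $\kappa=1+\mathcal O(a^2)$.

Take $\omega_{N+1}=\theta$ and $U_{N+1}=\{|t|<\lambda^3\}\cup\{\|z\|>2a^{-2}\}$. Concentration on the sphere gives

$$\Pr(w\notin U_{N+1})\le2e^{-m\lambda^6a^4/8}\le p:=4e^{-m\lambda^7}.$$

On $U_{N+1}$ we have $f\ge\frac12-3\lambda$, whereas $f(0)\le\frac12+3\lambda$. Lemma 4.8 thus applies, with $f_j$ obtained by replacing $\phi$ by $\phi_j$.

For Theorem 4.5, use the chain with $m=\lfloor d/3\rfloor$ and $N=\lfloor\frac16e^{m\lambda^7/2}\rfloor$. This gives $T\ge N+1$, which is trivial if $N=0$. For Theorem 4.7(1), use the tree with $m=\lceil10K\lambda^{-7}\rceil$. Its dimension is $e^{\mathcal O(1/a)}K^2$, and $\|\nabla^2f\|\le e^{\mathcal O(K/a)}$. In both cases $f$ ignores any remaining coordinates. $\square$

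Appendix C proves Theorem 4.7(2). Proposition 4.10 also gives a statement about the tangent kernel itself.

**Corollary 4.11** (A nearly perfect tangent kernel). *Let $0<\epsilon\le1/2$ and $d\ge n+2$. There is a family of smooth maps $h:\mathbb R^d\to\mathbb R^n$, each with a zero of norm one and with $\|JJ^\top-I\|\le\epsilon$ everywhere, for which the following holds. Any algorithm that queries germs of $h$ in the ball of radius $100$ needs $\frac16\exp((d-n)e^{-C/\sqrt\epsilon})$ queries, in the worst case, to halve $\|h(0)\|^2$.*

*Proof.* Let $h_1=1+\phi$ be the chain on $d-n+1$ coordinates, with $a=c\sqrt\epsilon$. Let $h_2,\dots,h_n$ be the remaining coordinates. On the ball, the preceding simulation applies unchanged, and its queries satisfy $|h_1-1|\le3\lambda$. $\square$

## 5 CONCLUSION AND DISCUSSION

Under the PL inequality, the growth condition alone gives the smooth rate only when $\kappa=1+\mathcal O(1/\log^2d)$. For every fixed $\kappa>1$, a fast algorithm needs further information about the model, such as smoothness, convexity, or control on the variation of the Jacobian.

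These are worst-case oracle results, and we do not show that small networks realize the hard functions. The constants $c$ and $C$ in the exponents do not match, and the exact exponent of $H$ for fixed $\kappa$ remains open. Corollary 4.11 also uses over-parameterization. We do not know whether well-conditioned square systems, with $n=d$, can be solved with polynomially many queries.

## REFERENCES

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

F. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

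J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

H. Fang, Z. Fan, and M. Friedlander. Fast convergence of stochastic subgradient method under interpolation. *ICLR*, 2021.

D. Ives and D. Preiss. Not too well differentiable Lipschitz isomorphisms. *Israel J. Math.*, 2000.

F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.

M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

N. Kalton. A remark on quasi-isometries. *Proc. AMS*, 2003.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

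C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

E. Matoušková. Almost isometries of balls. *J. Funct. Anal.*, 2002.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

B. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 1963.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

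J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## APPENDIX

## A ONE STEP OF THE CONSTRUCTION

Property (iv) below prevents errors in the gradient norm from accumulating across scales. All derivative bounds are in operator norm.

**Lemma A.1.** *There is $B=e^{\mathcal O(1/a)}\ge a^{-2}$ such that, for every $m$, a random key determines smooth functions $P,E,\psi,s$ of $y\in\mathbb R^m$ and $G$ of $(y,q,\tau)\in\mathbb R^m\times\mathbb R\times[0,1]$ with these properties.*

*(i) $G=q$ if $\tau=0$ or $|q|\ge1$, and $|G|\le3$ if $|q|\le1$.*

*(ii) $\|\nabla_{y,q}G\|^2=1+\mathcal O(a^2)$ and $|\partial_\tau G|\le B$.*

*(iii) If $|P|,|E|,|q|\le3/B$, then $G(y,q,1)=P(y)$ and $s(y)=0$.*

*(iv) We have $|s|\le1$. If $|q|\le3/B$, then $G(y,q,1)=\psi(y)+s(y)q$ and*

$$\|\nabla\psi+q\nabla s\|^2=(1+\mathcal O(a^2))(1-s^2).$$

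*(v) $\|\nabla P\|^2=1+E\le2$ and $\|\nabla E\|\le1$. For fixed $y$ and $\delta>0$,*

$$\Pr\big(\max\{|P(y)|,|E(y)|\}\ge\delta\big)\le4e^{-m\delta^2/B}.$$

*(vi) The first and second derivatives of $P,E,s,G$ are bounded by $Bm$.*

*Proof.* Take $M\ge a^{-2}$ in Lemma 4.9, and put $A=M^3$ and $B=M^7$. The key consists of independent uniform phases $\varphi_1,\dots,\varphi_m$. Define

$$P(y)=\frac{\sqrt2A}m\sum_i\sin\Big(\frac{\sqrt m\,y_i}A+\varphi_i\Big),\qquad E(y)=\frac1m\sum_i\cos\Big(\frac{2\sqrt m\,y_i}A+2\varphi_i\Big).$$

Then $\|\nabla P\|^2=1+E$ and $\|\nabla E\|\le2/A$. Hoeffding's inequality gives the rest of (v). The second derivatives of $P,E$ are $\mathcal O(1/A)$, and their third derivatives are $\mathcal O(\sqrt m/A^2)$.

Set

$$\Gamma(y,q,\tau)=\Lambda\big(P(y),\,q,\,\tau\,\eta(E(y)/a^2)\big).$$

Wherever $\Lambda_p\ne0$, we have $|E|\le2a^2$. Differentiating the cutoff contributes $\mathcal O(M/(Aa^2))=\mathcal O(a^2)$. Hence $\|\nabla_{y,q}\Gamma\|^2=1+\mathcal O(a^2)$. The first two derivatives of $\Gamma$ are $\mathcal O(M)$, and the third is $\mathcal O(Mm)$.

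For each $\tau$, define

$$\psi=\Gamma(y,0,\tau),\qquad b=\partial_q\Gamma(y,0,\tau),\qquad\nu^2=b^2+\|\nabla_y\psi\|^2,\qquad s=b/\nu.$$

Then $\nu=1+\mathcal O(a^2)$ and

$$\nabla_ys=\frac{\|\nabla_y\psi\|^2\nabla_yb-b\,\nabla_y^2\psi\,\nabla_y\psi}{\nu^3},\qquad\text{so}\qquad\|\nabla_ys\|=\mathcal O(M)\|\nabla_y\psi\|.\tag{A.1}$$

Finally, let

$$G=\Gamma+\eta(M^2q)\,(\psi+sq-\Gamma).$$

On $|q|\le2/M^2$, the last factor has $(y,q)$-gradient $\mathcal O(a^2+M|q|)=\mathcal O(a^2)$. It vanishes at $q=0$, so its value is $\mathcal O(a^2|q|)$. This proves the gradient estimate in (ii). Also $|\partial_\tau G|=\mathcal O(M)$.

Take $\psi$ and $s$ at $\tau=1$. Properties (i) and (iii) follow from Lemma 4.9 and $|\partial_qG|\le2$. Property (iv) follows from (A.1) and $\|\nabla\psi\|^2=\nu^2(1-s^2)$. The formulas above bound the derivatives in (vi) by $\mathcal O(M^5m)$. $\square$

## B THE PROOF OF PROPOSITION 4.10

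**Construction.** Nodes are binary strings, with the empty string as root. The chain consists of the $N$ shortest all-zero strings. The tree consists of the strings of length at most $2K$ with no two consecutive ones. It has between $2^K$ and $2^{2K+1}$ nodes.

Split the coordinates after $z$ into blocks $y_0,y_1,\dots$ of size $m$. A node of length $k$ uses block $k$ in the tree, and block $k\bmod2$ in the chain. Put $\lambda=B^{-4}$ and $r_k=\lambda^{k+1}$.

Each node $v$ receives an independent copy of Lemma A.1. If $v$ has length $k$ and block $y$, write

$$P_v=r_kP(y/r_k),\quad\psi_v=r_k\psi(y/r_k),\quad E_v=E(y/r_k),\quad s_v=s(y/r_k).$$

Each node also has a target $q_v$, which it hides, and a cutoff $e_v$. At the root, $q_\emptyset=t$ and $e_\emptyset=1$. For the children of $v$,

$$\begin{aligned}q_{v0}&=P_v,&e_{v0}&=\zeta(3e_v-2)\,\eta(Bq_v/r_k)\,\eta(BE_v),\\q_{v1}&=q_v,&e_{v1}&=\zeta(3e_v-2).\end{aligned}$$

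Let $\tau_v=\zeta(3e_v)$ and $G_v=r_kG(y/r_k,q_v/r_k,\tau_v)$. Starting from the leaves, and omitting the terms of missing children, define

$$Q_v=G_v+(Q_{v0}-P_v)+s_v(Q_{v1}-q_v),\qquad\phi=Q_\emptyset.\tag{B.1}$$

**Local form.** Let $A_v=\{|q_v|\le r_k\}\cap\operatorname{supp}e_v$. These sets are closed, and $A_{v0},A_{v1}\subseteq A_v$. By (i) and induction, $Q_v=G_v=q_v$ outside $A_v$. Also $\tau_v=1$ near $A_{v0}\cup A_{v1}$. Properties (iii) and (iv) now give

$$Q_v=\begin{cases}Q_{v0}&\text{near a point of }A_{v0},\\\psi_v+s_vQ_{v1}&\text{near a point of }A_{v1}\setminus A_{v0},\\G_v&\text{near any other point.}\end{cases}\tag{B.2}$$

By induction, $|Q_v|\le3r_k$ whenever $|q_v|\le r_k$. In the middle case this holds because $|Q_{v1}|/r_k\le3\lambda\le3/B$, so that $Q_v=r_kG(y/r_k,Q_{v1}/r_k,1)$. This proves part 2.

**Gradient norm.** Fix $w$, and follow (B.2) from the root until its last case occurs, at a node $u$ of length $k$. For the moment, treat $\tau_u$ as a constant when differentiating.

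Either $q_u=t$, or $q_u=P_v$ for the last ancestor $v$ at which the path took child $0$. In the latter case $w\in A_{v0}$, so $|E_v|\le2/B$. Thus $\|\nabla q_u\|^2=1+\mathcal O(a^2)$. The target $q_u$ does not use the block of $u$, and (ii) gives $\|\nabla G_u\|^2=1+\mathcal O(a^2)$.

Now return along the path to the root. At a step to child $0$, the function is unchanged. At a step from $v$ to child $1$, the gradient of $Q_{v1}$ is supported on deeper blocks and the block of $q_v$. It is therefore orthogonal to the block of $v$. By (iv),

$$\|\nabla Q_v\|^2=(1-s_v^2)(1+\mathcal O(a^2))+s_v^2\|\nabla Q_{v1}\|^2.$$

This is a convex combination, so the error remains $\mathcal O(a^2)$ for a path of any length.

It remains to restore the derivative of $\tau_u$. The recursion for the cutoffs gives

$$\|\nabla e_{v'}\|\le C\|\nabla e_v\|+CB/r_{|v|}$$

for either child $v'$ of $v$. Hence $\|\nabla e_u\|=\mathcal O(B\lambda/r_k)$. Since $|s_v|\le1$, the omitted term has norm at most $r_kB\|\nabla\tau_u\|=\mathcal O(B^2\lambda)=\mathcal O(a^2)$. This proves part 1.

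**Order of discovery.** Order the keys recursively: first the subtree of $v0$, then $v$, then the subtree of $v1$. Place $\theta$ last. For a node $v$ of length $k$, set

$$U_v=\{|P_v|<\lambda^3r_k,\ |E_v|<\lambda^3\}.$$

Property (v) gives the required probability bound.

Fix a node $u$. Work on the open set where $|t|<\lambda^3$ and $w\in U_v$ for $u$ and all later nodes $v$. Consider a node $v$ of length $k$ on the path from the root to $u$. The key that defines $q_v$ comes after the entire subtree of $v$. Since no string has consecutive ones, this key belongs to a node at most two levels higher, or else $q_v=t$ and $k\le1$. In each case $|q_v|<\lambda r_k$.

Starting from $e_\emptyset=1$, we obtain the following along the path.

- If the path continues to $v0$, then $w\in U_v$. So $e_{v0}=1$ and $Q_v=Q_{v0}$.
- If it continues to $v1$, then $e_{v1}=1$, $e_{v0}=\eta(BE_v)$, and $Q_v=\psi_v+(Q_{v0}-P_v)+s_vQ_{v1}$. Apart from $Q_{v1}$, this expression uses only keys that precede $u$.
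- At $u$, we have $e_{u0}=1$ and $Q_u=Q_{u0}$, or $Q_u=P_u$ if $u$ is a leaf.

These identities express $\phi$ by one fixed formula in the keys up to and including $u$. This proves part 3.

**Smoothness.** Expanding (B.1) writes $\phi-t$ as a sum of at most $2^{2K+1}$ terms. Each is $G_v-q_v$ times at most $2K$ factors $s_{v'}$. We have $|G_v-q_v|\le4r_{|v|}$ and $|s_{v'}|\le1$. Differentiating the cutoff recursion twice gives $\|\nabla^2e_v\|=\mathcal O(B^2m/r_{|v|}^2)$. With (vi), the first two derivatives of every factor are bounded by $(Bm/r_{2K})^{\mathcal O(1)}$. Part 4 follows. $\square$

## C THE PROOF OF THEOREM 4.7(2)

For large $\kappa$, we use an integer branching factor $b$ of order $\kappa$, and reduce the scale by only $\mathcal O(b)$ at each level. Put

$$\delta=1/100,\qquad W=24b,\qquad r=\delta/W.$$

**Scalar functions.** Let $\vartheta(p)=\frac\pi2[\zeta(|p|-1)+\zeta(|p|-3)]$, and define

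$$u=\sin\vartheta,\qquad S(p)=\int_0^pu,\qquad\gamma=|\cos\vartheta|.$$

The function $\gamma$ is smooth and vanishes for $2\le|p|\le3$. Write $\gamma=\gamma_{\rm in}+\gamma_{\rm out}$, with the two terms supported in $|p|\le2$ and $|p|\ge3$. Note that $|S|\le3$ and $|\gamma'|\le\pi u$.

Choose smooth odd functions $\beta$ and $D$ as follows.

- $\beta$ is supported in $[-3,3]$, with $|\beta|\le5\delta$ and $\beta(p)=p$ for $|p|\le\delta$. It satisfies $\delta\le\beta'\le1$ on $[-2,2]$ and $|\beta'|\le1/2$ elsewhere.
- $D'=u$ on $[-3,3]$ and $1\le D'\le2$ elsewhere, with $D(q)=q$ for $|q|\ge8$.

**Recursion.** Let $\Phi_0(q)=q$. Given $\Phi_k(q,x)$, the next function has ordered variables $x_1,p_1,\dots,x_b,p_b,q$. Write $p_{b+1}=q$, and set

$$\Phi_{k+1}=D(q)+\eta\Big(\frac q{12b}\Big)\sum_{i\le b}S(p_i)+\sum_{j\le b+1}s_j\beta_j.$$

Here $s_{b+1}=\prod_{i\le b}\gamma_{\rm out}(p_i)$ and $\beta_{b+1}=\beta(q)$, while for $j\le b$,

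$$s_j=\gamma_{\rm in}(q)\prod_{i<j}\gamma_{\rm out}(p_i)\prod_{j<i\le b}\gamma(p_i),\qquad\beta_j=\beta(p_j)+r\Phi_k(p_j/r,x_j/r)-p_j.$$

By induction, $\Phi_k=q$ for $|q|\ge W$, and $|\Phi_k-q|\le W$ everywhere. Thus $|\beta_j|\le6\delta$, and $\beta_j=\beta(p_j)$ for $|p_j|\ge\delta$. For $k\ge1$, $\Phi_k$ has between $b^k$ and $(2b)^k$ variables besides $q$.

**Derivatives.** We show by induction that

$$\delta^2\le\|\nabla\Phi_k\|^2\le9b.\tag{C.1}$$

If $|q|\ge3$, the last sum in $\Phi_{k+1}$ vanishes. Then $\partial_q\Phi_{k+1}\in[\frac12,\frac52]$ and $\partial_{p_i}\Phi_{k+1}\in[0,1]$ for $i\le b$, which suffices.

Otherwise, let $j$ be the first index with $|p_j|<3$. Only $s_j\beta_j$ contributes to the last sum or its derivatives. Write $u_i=u(p_i)$. Then $s_j^2=\prod_{i\ne j}(1-u_i^2)$, and so

$$1-s_j^2\le\sum_{i\ne j}u_i^2\le b(1-s_j^2).$$

For $i\ne j$, we have $|\beta_j\,\partial_{p_i}s_j|\le6\pi\delta u_i$. The corresponding partial derivative of $\Phi_{k+1}$ therefore lies in $[u_i/2,3u_i/2]$. These variables contribute between $\frac14(1-s_j^2)$ and $\frac94b(1-s_j^2)$ to the squared norm. The variables $(p_j,x_j)$ contribute $s_j^2\|\nabla\Phi_k\|^2$ if $|p_j|\le\delta$, and between $\delta^2s_j^2$ and $4$ otherwise. This proves (C.1).

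Since only one recursive term contributes at each point,

$$\sup\|\nabla^2\Phi_{k+1}\|\le r^{-1}\sup\|\nabla^2\Phi_k\|+\mathcal O(b),$$

and hence $\|\nabla^2\Phi_k\|=\mathcal O(r^{-k})$.

Call a variable *active* if its partial derivative is nonzero. An active $p_i$ with $i\le b$ has $|p_i|\le4$, and only one $x_j$ contains active variables. By induction, the active variables other than $q$ have joint norm at most $4\sqrt b+rW\le W$.

**Order of discovery.** If a variable of $\Phi_k$ and all later ones have absolute value below $r^k$, then setting the later ones to zero leaves $\Phi_k$ unchanged.

For the inductive step, suppose that the variable belongs to $(x_j,p_j)$. For $i\ge j$ we have $S(p_i)=0$, $\gamma(p_i)=1$ and $\gamma_{\rm out}(p_i)=0$. Also $D(q)=0$ and $\eta(q/(12b))=1$. So the later variables enter only through $\beta_j=r\Phi_k(p_j/r,x_j/r)$, to which the hypothesis applies.

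**The objective.** Give each variable its own block $w_i\in\mathbb R^m$ and an independent uniform unit key $\theta_i$. Put $\lambda=r/8$ and $R=20\sqrt b$. Let $\phi(w)$ be $\lambda\Phi_k$ evaluated at the variables $\langle\theta_i,w_i\rangle/\lambda$, and define

$$f(w)=\tfrac12(1+\|w\|^2)+\eta(\|w\|/R)\,\phi(w).$$

Let $\theta$ be the last key, viewed as a vector in the full space, and let $t=\langle\theta,w\rangle$. There are three regions.

- If $\|w\|\le R$ and $|t|\ge\delta/8$, then $f=\frac12\|w+\theta\|^2$.
- If $\|w\|\le R$ and $|t|<\delta/8$, then $|\phi|\le\delta/4$. The projection of $w$ on the keys of the active variables has norm at most $\delta/4$. Hence
$$\max\{3\delta/4,\ \|w\|-\delta/4\}\le\|\nabla f\|\le\|w\|+3\sqrt b.$$
- If $\|w\|\ge R$, then $\|\nabla f-w\|\le\|w\|/2$ and $|2f-\|w\|^2|\le\|w\|^2/2$.

Thus $cf\le\|\nabla f\|^2\le Cbf$. After scaling to $\mu=1$, the condition number is at most $C_1b$ and the smoothness constant is at most $(C_1b)^{k+1}$, for an absolute $C_1$.

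Apply Lemma 4.8 with

$$U_i=\{|\langle\theta_i,w_i\rangle|<\lambda r^k\}\cup\{\|w\|>2R\}.$$

On the last of these sets, $f\ge\frac12-\frac\delta4>f(0)/2$. We may take $p=2\exp(-m\lambda^2r^{2k}/(8R^2))$. A choice $m=(C_1b)^{\mathcal O(k+1)}$ then gives the lower bound $b^k$, which is trivial when $k=0$.

Finally, let $b=\lfloor\kappa/C_1\rfloor$, and let $k\ge0$ be the largest integer with $(C_1b)^{k+1}\le H$. The dimension is $H^{\mathcal O(1)}$, and

$$b^k\ge b^{-2}H^{\log b/\log(C_1b)}\ge\kappa^{-2}H^{1-C/\log\kappa}.\qquad\square$$
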